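# Total variation minimization by sparse graph cuts in dimensions three to seven

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph cuts solve binary MRF models exactly, but on a fixed stencil they measure area in a crystalline norm. We show that for $3\le d\le 7$ this bias can be removed with few additional edges. For every $\eta>0$ and all large $N$, we build a graph on the $N^d$ voxels of a cube with at most $N^{d+\eta}$ edges, some of them long. Its minimal cuts give the minimum of the Euclidean perimeter plus a volume term, with zero boundary condition, up to an error $N^{-1+\eta}$. One graph serves all volume terms with a given bound. The associated discretization of the Rudin–Osher–Fatemi problem converges in $L^2$ at the rate $N^{-(1-\eta)/2}$ for all data with values in $[0,1]$. Apart from $\eta$, these rates are optimal.

## 1 Introduction

Divide $Q=(0,1)^d$ into $N^d$ voxels of side $h=1/N$. Consider a weighted graph whose vertices are the voxels, together with one vertex for the outside, where all functions vanish. It defines a discrete total variation $J_h(w)=\sum\alpha_{xy}|w_x-w_y|$. We are interested in how close the binary MRF problem

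$$\min_{A\text{ union of voxels}}\ J_h(1_A)+\int_A f \tag{1}$$

can be to the geometric problem

$$\min_{F\subset Q}\ \operatorname{Per}(F)+\int_F f , \tag{2}$$

where Per is the Euclidean perimeter in $\mathbb R^d$.

Problem (1) is a minimal cut problem [18]. Chambolle [8], and Darbon and Sigelle [14], showed that a few such cuts also solve the Rudin–Osher–Fatemi (ROF) problem [20] for $J_h$. The drawback, pointed out at the end of [8], is that better rotational invariance calls for more interactions, and so for a larger graph. We prove that, asymptotically, almost none are needed.

**Theorem 1.1** *Let $3\le d\le7$, $\eta>0$ and $\Lambda>0$. For $N\ge N_0(d,\eta,\Lambda)$ there is a graph with positive weights and at most $N^{d+\eta}$ edges such that, for every measurable $f$ with $|f|\le\Lambda$, the minimal values of (1) and (2) differ by at most $h^{1-\eta}$.*

For functions vanishing outside $Q$, with $w$ constant on each voxel, let

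$$E(v)=\lambda|Dv|(\mathbb R^d)+\tfrac12\|v-g\|_{L^2(Q)}^2,\qquad E_h(w)=\lambda J_h(w)+\tfrac12\|w-g\|_{L^2(Q)}^2 .$$

**Corollary 1.2** *For the graph of Theorem 1.1, let $\lambda\ge2/\Lambda$ and let $g:Q\to[0,1]$ be measurable. The minimizers $u$ of $E$ and $u_h$ of $E_h$ satisfy*

$$|E(u)-E_h(u_h)|\le\lambda h^{1-\eta},\qquad \|u-u_h\|_{L^2}^2\le 8\lambda h^{1-\eta}.$$

No graph on the voxels does better than order $h$ (Remark 5.1).

Approximating minimal surfaces by network flows goes back to Sullivan [21]. Boykov and Kolmogorov [4] derived edge weights from the Cauchy–Crofton formula. A fixed stencil, or a fixed periodic pattern of weights, has a crystalline limit [9, 10]. By the lower bound for zonotopes in [3], a translation invariant stencil whose surface tension is isotropic up to $\varepsilon$ needs at least $c\,\varepsilon^{-2(d-1)/(d+2)}$ directions. For $\varepsilon=h$ and $d=3$, this is $ch^{-4/5}$ edges per voxel.

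Other weights can be designed to have a prescribed limit [5], and cuts in random geometric graphs approximate the perimeter [16, 17]. These results do not give first order accuracy with almost linear size. The analogous question for shortest paths is studied in [6, 7], but paths describe cuts only in the plane. For finite element discretizations of the ROF problem, the $L^2$ rate $h^{1/2}$ is known when the dual problem has a Lipschitz solution, which may fail. For general $g\in BV\cap L^\infty$ the rate in [11] is $h^{1/4}$; see also [1]. Corollary 1.2 assumes no regularity.

Our graph is a Crofton formula with random lines. A surface could cheat such a formula by dodging the lines which are almost tangent to it. To prevent this, we bend the lines slightly, so that many of them meet at a sparse set of hubs. A hierarchy of lighter lines then ties every voxel to the hubs.

Several tools are borrowed. The bias of a nonlocal perimeter is known to be quadratic in its range [17]. The union bound over cuts is in the spirit of [2]. Replacing a competitor by a penalized minimizer, in order to use regularity theory, follows [13]. The discrete curvature of Section 4.3 is Edmonds' greedy subgradient [15].

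Section 2 collects what we need on the continuous problem. Section 3 builds the graph and evaluates the energy of regular sets. Section 4 shows that no discrete set does significantly better. The two results are deduced in Section 5.

## 2 The continuous framework

### 2.1 Scales

In Sections 2–4 the voxels are the unit cubes centred at $\mathbb Z^d$, and a set of lattice points is identified with the union of its voxels. We fix an integer $q\ge20$, take a large integer $L$, and put

$$K=L^{100},\quad N=K^{2q},\quad R=K\sqrt N,\quad \kappa=\frac{\sqrt L}N,\quad a=\frac LN,\quad b=\frac{L^2}N .$$

The domain $Q$ is a cube of side at most $N$ made of voxels. Constants depend only on $d$ and $q$. Note that $\log N=O(\log L)$. We write $F^\circ=F\cap\mathbb Z^d$.

### 2.2 Regular sets

We call $F\subset Q$ *regular* if $\operatorname{Per}(F)\le\operatorname{Per}(F')+a|F\triangle F'|$ for all $F'\subset\mathbb R^d$. Then $\operatorname{Per}(F)\le LN^{d-1}$. Intersection with $Q$ does not increase perimeter, so every solution of (2) with $|f|\le a$ is regular.

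We take $F$ open, and denote by $\delta$ the signed distance to $\partial F$, negative in $F$. The *frame at* $p\in\partial F$ has origin $p$ and the outer normal as last vector $e_d$.

For $d\le7$ and any $\beta<1$, in the frame at $p$ and in the ball $B(p,c/a)$, the set $F$ is the subgraph of a function $\gamma$ with $|\nabla\gamma(x')|\le C(a|x'|)^\beta$. This is standard. The $\varepsilon$-regularity theorem [19, Ch. 26] applies at a uniform radius $c/a$, since otherwise a blow-up would produce a perimeter minimizer in $\mathbb R^d$ other than a half-space, which is impossible for $d\le 7$ [19, Ch. 28]. The mean curvature is bounded by $a$, so Schauder estimates give every $\beta<1$.

We choose $\beta$ with $N^{1-\beta}=L$. Then for $1\le\rho\le1/b$, in any ball $B(p,C\rho)$,

$$|\nabla\gamma|=O(b\rho),\qquad \operatorname{Lip}(\delta-x_d)=O(b\rho),\qquad \delta=x_d-\gamma(x')+O(b^2\rho^3). \tag{3}$$

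In particular $\partial F$ is covered by $O(\operatorname{Per}(F)\rho^{1-d})$ balls of radius $\rho$. Also $|\{|\delta|\le\rho\}|=O(\rho\operatorname{Per}(F))$ and $|F\triangle F^\circ|=O(\operatorname{Per}(F))$.

Let $\omega_\rho$ be a smooth radial mollifier supported in $B(0,\rho/2)$, obtained by scaling a fixed one.

**Lemma 2.1** *Let $F$ be regular, $1\le\rho\le N/L^4$, $U=\delta*\omega_\rho$, and $|x-p|\le2\rho$. At $x$, in the frame at $p$,*

$$U-\delta=O(b\rho^2),\quad\nabla U=e_d+O(b\rho),\quad D^2U=O(b),\quad D^3U=O(b/\rho),\quad D^2U(\nabla U,\nabla U)=O(1/N).$$

*Suppose moreover that $F$ minimizes $\operatorname{Per}(\cdot)+a|\cdot\triangle A|$ and that $\Delta U(x)<a/2$. Put $\tau=\rho^2/N$. Then the set*

$$\{y\notin A:\ |y'-x'|\le\rho/2,\ \ 0<y_d-\gamma(y')<C\tau\}$$

*has volume at least $\tau\rho^{d-1}/5$.*

**Proof.** Let $\bar\omega_\rho$ be the marginal of $\omega_\rho$ on $\mathbb R^{d-1}$. By (3), $U=x_d-\gamma*\bar\omega_\rho$ up to an error whose derivatives of order $m$ are $O(b^2\rho^{3-m})$. Since $b^2\rho\le1/N$, the estimates follow.

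Let $\psi=\tau\rho^{d-1}\bar\omega_\rho(\cdot-x')$. Add to $F$ the set $\Sigma=\{\gamma<y_d<\gamma+\psi\}$, of volume $\tau\rho^{d-1}$. The perimeter increases by at most

$$\int\nabla\gamma\cdot\nabla\psi+C\int\big(|\nabla\gamma|^3|\nabla\psi|+|\nabla\psi|^2\big)\le|\Sigma|\,(\Delta U(x)+C/N).$$

By minimality it increases by at least $a(|\Sigma|-2|\Sigma\setminus A|)$. Hence $|\Sigma\setminus A|\ge|\Sigma|/5$. □

## 3 The graph

### 3.1 Hubs and wires

There are levels $j=0,\dots,n$, with $n=q-3$ and ranges $\ell_j=K^{j+4}$, so that $\ell_n=R$.

Let $H_0=\mathbb Z^d$, and obtain $H_{j+1}$ by keeping each point of $H_j$ independently with probability $1/K$. The points of $H_j$ are the *hubs* of level $j$. Let $\mu_j$ give mass $K^j$ to each of them, and let $\mu=\sum_j\mu_j$.

Let $\varphi_j$ be constant on the annulus $\ell_j/100\le|v|\le10d\ell_j$ and zero elsewhere, normalized by

$$\int\varphi_j(v)|v\cdot e_d|\,dv=c_j:=\ell_j^2\Big/\sum_i\ell_i^2 .$$

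For any unit vector $\nu$,

$$\max\varphi_j\asymp\ell_j^{1-d}R^{-2},\qquad\int\varphi_j\asymp\ell_jR^{-2},\qquad\int_{|\nu\cdot v|\le s}\varphi_j=O(sR^{-2}). \tag{4}$$

Put $w_j=K^{j-2}R^{-2}$. The *wires* of level $j$ form a Poisson process of arithmetic progressions $(z+iv)_{i\in\mathbb Z}$, with intensity $w_j^{-1}\varphi_j(v)\,dz\,dv$ on $\{0\le z\cdot v<|v|^2\}$. We call $v$ the *step* of the wire.

Let $\Gamma(v)$ be the circular cylinder centred at $0$ with axis $v$, length $\ell_j/K$ and radius $K$. Each term $z+iv$ is moved, independently, to a uniformly chosen hub of level $j$ in $z+iv+\Gamma(v)$. If there is none, it goes to a nearest lattice point; this will not happen near $Q$. Consecutive points of the wire are then joined by an edge of weight $w_j$.

We write $W(S,T)$ for the weight of the edges between $S$ and $T$, and $W_j(S,T)$ for the part of level $j$. Let $J(A)=W(A,\mathbb Z^d\setminus A)$. For $A\subset Q$ only the edges with an endpoint in $Q$ matter, and all outside vertices may be merged.

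### 3.2 Sampling estimates

We use Bernstein's inequality for the sum $X$ of a function $\zeta$ over a Poisson process. If $|\zeta|\le B$, and $V$ is the integral of $\zeta^2$ against the intensity, then with probability at least $1-2e^{-s}$,

$$|X-\mathbb EX|\le\sqrt{2Vs}+Bs . \tag{5}$$

For $\zeta\ge0$ the right-hand side is at most $\mathbb EX/K+CKBs$.

Let $\varphi_j^-$ be the restriction of $\varphi_j$ to the points at distance at least $3\ell_j/K$ from the boundary of the annulus.

**Lemma 3.1** *With probability $1-o(1)$, the following hold at all levels, within distance $N$ of $Q$.*

*(a) If $B$ is a box or a circular cylinder, of any orientation, with inradius at least $K/2$ and $|B|\ge K^{j+3}$, then $\mu_j(B)=(1+O(1/K))|B|$.*

*(b) Let $x\in H_j$ and $V=\{v:|\xi\cdot v|\le\pi(v)\}$. Here $\pi$ is a polynomial of degree at most two, and the coefficients of $\xi$ and $\pi$ lie in $N^{-2}\mathbb Z\cap[-N,N]$. The number of wires of level $j$ through $x$ with step in $V$, multiplied by $w_j$, equals*

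$$\mu_j(x)\Big[(1+O(1/K))\int_V\varphi_j+O(R^{-2})\Big].$$

*(c) Let $S\subset H_j$ have diameter at most $d\ell_j$. Let $B$ be a box, $j'\in\{j,j+1\}$, and $H_{j'}\cap B=T\cup T'$ a partition with $S\cap T=\emptyset$. Then*

$$W_j(S,T)\ge(2-C/K)\iint_{S\times T}\varphi_j^-(y-x)\,d\mu_j\,d\mu_j-\frac{\mu_j(S)+\mu_j(T')}{R^2}.$$

**Proof.** In (a), $B$ contains $(1+O(1/K))|B|$ lattice points. Boxes and cylinders have bounded VC dimension, so they cut out only $N^{O(1)}$ sets of lattice points in the region considered. Chernoff's bound gives (a), and it does so up to distance $2N$. We now condition on such hubs.

By (a), a term moves to each hub of its cylinder with probability $(1+O(1/K))K^j/|\Gamma|$. The steps of the wires through $x$ therefore form a Poisson process of intensity $(1+O(1/K))K^j\varphi_j/w_j$. Apply (5) with $s=C\log N$, and note that $Kw_js\le K^jR^{-2}$. A union bound gives (b).

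For (c), let $x,y\in H_j$ with $\varphi_j^-(y-x)>0$, and let $e_1,e_2\in(1-C/K)\Gamma(y-x)$. The vector $v=y-x+e_1-e_2$ lies in the annulus and makes an angle $O(K/\ell_j)$ with $y-x$. Hence $e_1,e_2\in\Gamma(v)$, and the consecutive terms $x-e_1$ and $y-e_2$ can move to $x$ and $y$. Integrating over $e_1,e_2$, and counting both orientations, we find

$$\mathbb EW_j(x,y)\ge(2-C/K)\varphi_j^-(y-x)K^{2j}.$$

Each wire has $O(1)$ edges meeting $S$. For $S\neq\emptyset$ and given cardinalities, there are at most $N^{C(\#S+\#T')}$ choices of $(S,T,T')$. We conclude by (5) with $s=C'(\#S+\#T')\log N$. □

Taking $V=\mathbb R^d$ in (b) shows that $O(K^6N^d)$ edges meet $Q$, and that

$$\sum_yW(x,y)|x-y|\le C\mu(x). \tag{6}$$

### 3.3 The energy of regular sets

**Proposition 3.2** *With probability $1-o(1)$, every regular set satisfies $|J(F^\circ)-\operatorname{Per}(F)|\le K^5N^{d-2}$.*

**Proof.** Fix a level $j$, and put $M=LN^{d-1}$. For a wire, let $X_F$ be the number of changes of $1_F$ along its terms, before they are moved. Let $Y_F\ge X_F$ be the number of points where its line meets $\partial F$. Denote by $\langle\cdot\rangle$ the integral against $w_j$ times the intensity.

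*Means.* By Crofton's formula, crossings have measure $\varphi_j(v)|v\cdot\nu|\,dv\,d\mathcal H^{d-1}$ on $\partial F$. So $\langle Y_F\rangle=c_j\operatorname{Per}(F)$, and crossings at an angle at most $s$ have measure $O(s^2M)$. By (3), a crossing at an angle at least $Cb\ell_j$ has no other crossing within one step. Thus

$$\langle Y_F-X_F\rangle=O(b^2R^2M)=O(bK^3M). \tag{7}$$

*Nets.* Let $K^3\le t\le c/b$ and $\rho=\sqrt{t/b}$. The *code* of $F$ at scale $t$ lists the cubes of a grid of side $\rho$ which meet $\partial F$. With each cube it gives a tangent half-space, rounded to precision $N^{-2}$. The logarithm of the number of codes is at most

$$s_t=CM\rho^{1-d}\log N\le CL^d(N/t)^{(d-1)/2}\log N .$$

If $F$ and $F'$ have the same code, then by (3) the set $F\triangle F'$ lies within $Ct$ of each of the two boundaries.

Suppose that a line crosses $\partial F$ at an angle at least $C'\sqrt{bt}$. By (3), $\delta$ then goes monotonically from $-2Ct$ to $2Ct$ on an interval around the crossing. These intervals have disjoint interiors, and each contains a point of $\partial F'$. The same holds with $F$ and $F'$ exchanged. With (7), we obtain

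$$\langle|X_F-X_{F'}|\rangle=O(btM). \tag{8}$$

*Chaining.* For each $t=2^iK^3\le c/b$, fix one regular set with each code. Link each representative to the one which has its code at the next scale. At the last scale, link it to the empty set; (8) still holds, because $bt\asymp1$.

A wire has $O(N/\ell_j)$ terms near $Q$, and $w_jN/\ell_j=K^{-8}$. So we may apply (5) to $w_j(X_F-X_{F'})$ with $B=1$, $V=O(btM)$ and $s=2s_t$. For all links simultaneously, the deviation is at most

$$C\sqrt{btMs_t}+Cs_t\le CL^7N^{d-2}\log N .$$

Here we used that $t(N/t)^{(d-1)/2}\le N^{d-2}$ for $d\ge3$. Summing over the $O(\log N)$ scales and using (7), every representative $F'$ at scale $t=K^3$ satisfies

$$w_j\sum X_{F'}=c_j\operatorname{Per}(F')+O(K^4N^{d-2}).$$

If $F$ has the same code, (7) and (8) allow us to replace $c_j\operatorname{Per}(F')$ by $c_j\operatorname{Per}(F)$.

*Moving the terms.* Let $x_i$ be the terms of a wire and $y_i$ their hubs, and suppose $1_F(y_i)\ne1_{F'}(x_i)$. Within $C\ell_j$ of $x_i$, the signed distance $\delta'$ of $F'$ is within $O(K^3)$ of an affine function $l$ of unit slope. With $\Delta=l(x_{i+1})-l(x_i)$, we have $|l(x_i)|\le C(K^3+|\Delta|/K)$.

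If $|\Delta|\ge C'K^3$, the two label sequences agree at $i-1$ and at $i+1$, where they take opposite values. The $i$th label then has no effect on the number of changes. Otherwise $|\delta'(x_i)|$ and $|\delta'(x_{i+1})|$ are both $O(K^3)$, and we say that $x_i$ *grazes* $F'$.

The number of cut edges of the wire thus differs from $X_{F'}$ by at most twice the number of grazing terms. By (4), their total weight has mean $O(K^3M\cdot K^3R^{-2})=O(LK^4N^{d-2})$. By (5), it is of this order for all representatives simultaneously. We sum over $j$, recalling that $\sum c_j=1$. □

From now on we fix a graph for which Lemma 3.1 and Proposition 3.2 hold.

## 4 Binary MRFs on the graph

### 4.1 Plates

Fix a frame, a thickness $m\in[K^4,R]$ and a set $A\subset\mathbb Z^d$. Tile space by *plates* $R\times\dots\times R\times m$, arranged in rows and vertical columns. A plate is *full* if $A$ contains more than half of its hubs of level $n$.

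An edge *descends* from $x$ to $y$ if $x_d-y_d\ge m|x-y|/(3dR)$. Let $I(Z)$ be the weight of the edges in $Z$ which descend from $A$ to its complement.

Put $n_0=3n+2qd+1$. For a plate $\Pi$, let $\Pi^\downarrow$ be the union of $\Pi$ and the $n_0$ plates below it. Define $\Pi^\uparrow$ in the same way with the plates above.

**Lemma 4.1** *The following hold for plates within distance $N/2$ of $Q$.*

*(a) $\mu(A\cap\Pi)\le C\mu_n(A\cap\Pi^\downarrow)+C(N/K)I(\Pi^\downarrow)$. The first term can be omitted if no plate of $\Pi^\downarrow$ is full.*

*(b) If all plates of $\Pi^\uparrow$ are full, then $\mu(\Pi\setminus A)\le C(N/K)I(\Pi^\uparrow)$.*

*(c) Let $\Pi$ be full and $\Pi'$ not, in equal or touching columns and at most three rows apart. Then $W_n(A\cap\Pi,\Pi'\setminus A)\ge cm^2R^{d-3}$. These edges all descend if $\Pi'$ is two or three rows lower.*

**Proof.** For each $j$, cut the column of $\Pi$, from the top of $\Pi$ downwards, into boxes of side $\ell_j$ and thickness $m_j=\max(K^4,m\ell_j/R)$. Let $B$ be one of them, and $B'$ the box two rows below. All edges from $B$ to $B'$ descend.

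We apply Lemma 3.1(c) to $S=A\cap H_j\cap B$ and $T'=A\cap H_{j'}\cap B'$. For $x\in S$, the kernel $\varphi_j^-(y-x)$ has its maximal value for all $y\in B'$ outside a sub-box of side $\ell_j/25$. This sub-box holds less than a tenth of $H_{j'}\cap B'$. So if $A$ contains at most half of $H_{j'}\cap B'$, then

$$I(B\cup B')\ge R^{-2}\big[c\,m_jK^{j-j'}\mu_j(S)-\mu_j(S)-\mu_j(T')\big]. \tag{9}$$

Take $j'=j+1$. Since $R^2/K^3=N/K$, we get

$$\mu_j(A\cap B)\le C\mu_{j+1}(A\cap B')+C(N/K)I(B\cup B').$$

If $A$ contains more than half of $H_{j+1}\cap B'$, this inequality follows directly from Lemma 3.1(a). Summing over boxes, and then over levels, gives the inequality in (a). Only $3n+1$ plates are involved so far.

Now take $j=j'=n$. If $B'$ is not full, (9) gives

$$\mu_n(A\cap B)\le CK^{-4}\mu_n(A\cap B')+C(N/K)I(B\cup B').$$

If no plate of $\Pi^\downarrow$ is full, we iterate this $qd$ times and find $\mu(A\cap\Pi)\le\frac12+C(N/K)I(\Pi^\downarrow)$. The left-hand side is an integer, so (a) is proved.

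The same argument, with $e_d$ reversed and $A$ replaced by its complement, gives (b). The computation leading to (9), applied to $\Pi$ and $\Pi'$, gives (c). □

### 4.2 A first comparison

Take $m=R$, with plates made of voxels. For $A\subset Q$ let $\tilde A$ be the union of the full plates. Lemma 4.1(c) bounds the number of faces of $\tilde A$ by $CJ(A)R^{1-d}$. Plates within $n_0$ rows of a change between full and not full thus have total mass $O(RJ(A))$. Parts (a) and (b) apply to all other plates. Hence

$$\operatorname{Per}(\tilde A)\le CJ(A),\qquad\mu(A\triangle\tilde A)\le C(N/K)J(A). \tag{10}$$

It follows that

$$\mu(A)\le C|A|+C(N/K)J(A). \tag{11}$$

Since $|\tilde A|\le C\mu(A)$, the isoperimetric inequality for $\tilde A$ also gives

$$\mu(A)\le CNK^{-1/(2d)}J(A)\qquad\text{if }\mu(A)\le N^dK^{-1/2}. \tag{12}$$

For the rest of Section 4, $A\subset Q$ is a voxel set such that

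$$J(A)\le J(A')+\kappa|A\triangle A'|\quad\text{for all voxel sets }A'\subset Q. \tag{13}$$

In particular $J(A)\le\sqrt L\,N^{d-1}$. We let $F\subset Q$ minimize $\operatorname{Per}(\cdot)+a|\cdot\triangle A|$. This set is regular.

**Proposition 4.2** *$A\triangle F^\circ\subset\{|\delta|\le CN/L^6\}$. If $F$ is empty, so is $A$.*

**Proof.** On each cube of the grid of side $R/K$, let $\vartheta$ be the proportion of hubs of level $n$ which belong to $A$. Apply Lemma 3.1(c) to the part of $A\cap H_n$ in each plate, with a box of side $CR$ around that plate. Summing, and using $\vartheta(x)(1-\vartheta(y))+\vartheta(y)(1-\vartheta(x))\ge|\vartheta(x)-\vartheta(y)|$, we obtain

$$J(A)\ge(1-C/K)\iint\tilde\varphi(v)|\vartheta(x+v)-\vartheta(x)|\,dx\,dv-CN^{d-1}/K .$$

Here $\tilde\varphi$ is $\varphi_n$ restricted to an annulus shrunk by $CR/K$.

Mollify $\vartheta$ at the scale $r=KN^{3/4}\le N/K$. This does not increase the double integral, and the result $\vartheta_r$ satisfies $\int|D^2\vartheta_r|\le CN^dr^{-2}$. Taylor's formula then gives

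$$\int|\nabla\vartheta_r|\le(1+C/K)J(A)+CN^{d-1}/K .$$

By (10), $\|\vartheta_r-1_A\|_1\le C(N/K)J(A)$. By the co-area formula and the minimality of $F$,

$$\operatorname{Per}(F)+a|A\triangle F|\le\int|\nabla\vartheta_r|+a\|\vartheta_r-1_A\|_1\le J(A)+CL^2N^{d-1}/K .$$

On the other hand, (13) with $A'=F^\circ$ and Proposition 3.2 give

$$J(A)\le\operatorname{Per}(F)+\kappa|A\triangle F|+CK^5N^{d-2}.$$

Therefore $|A\triangle F|\le CLN^d/K$. Since $J(A\triangle F^\circ)\le J(A)+J(F^\circ)\le CLN^{d-1}$, (11) yields $\mu(A\triangle F^\circ)\le N^dK^{-1/2}$.

For $s\ge0$ let $B_s=A\cap\{\delta>s\}$. Inequality (13) with $A'=A\setminus B_s$ reads

$$J(B_s)\le2W(B_s,A\setminus B_s)+\kappa|B_s| .$$

We have $K^{-1/(2d)}\le L^{-7}$, so (12) gives $\mu(B_s)\le CNL^{-7}W(B_s,A\setminus B_s)$. Integrate over $s\in[s_0,s_0+N/L^6]$. By (6), and since $\delta$ is 1-Lipschitz,

$$\mu(B_{s_0+N/L^6})\le(C/L)\,\mu(B_{s_0}).$$

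After a bounded number of steps $B_s$ is empty. The points of $F^\circ\setminus A$ are treated in the same way, by adding them to $A$. If $F$ is empty, the argument applies with $B_s=A$. □

### 4.3 Ordering the voxels

Assume that $F\neq\emptyset$. Put

$$t_i=2^iL^3K^8,\qquad\rho_i=\sqrt{Nt_i/L^3},\qquad U_i=\delta*\omega_{\rho_i}\qquad(0\le i\le i_*),$$

where $i_*$ is the last index with $t_i\le N/L^5$. Then $K^3R\le\rho_i\le N/L^4$, $t_i\le\rho_i/L$ and $b\rho_i^2=t_i/L$.

Let $G_i^+=\{U_i<t_i\}$ and $G_i^-=\{U_i\le-t_i\}$. By Lemma 2.1, $G_i^\pm$ lies between the two sets $\{\delta<\pm t_i-t_i/10\}$ and $\{\delta<\pm t_i+t_i/10\}$. So we have a chain

$$G_{i_*}^-\subset\dots\subset G_0^-\subset G_0^+\subset\dots\subset G_{i_*}^+ .$$

We choose a total order $\prec$ on $\mathbb Z^d$ in which these sets are initial segments, and such that:

- the *outer layer* $G_{i+1}^+\setminus G_i^+$ and the *inner layer* $G_i^-\setminus G_{i+1}^-$ are ordered by increasing $U_i$;
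- the *central layer* $G_0^+\setminus G_0^-$ is ordered by increasing $\delta$.

Then $F^\circ$ is an initial segment too. By Proposition 4.2, $A\triangle F^\circ$ meets only the central layer and layers with $i\le i_*-3$.

Define the discrete curvature and the weight of inversions by

$$\chi(x)=\sum_{y\succ x}W(x,y)-\sum_{y\prec x}W(x,y),\qquad \mathcal I=\sum_{x\in A,\ y\notin A,\ y\prec x}W(x,y).$$

Edges inside $A$ cancel in $\sum_A\chi$, so $J(A)=\sum_A\chi+2\mathcal I$. Likewise $J(F^\circ)=\sum_{F^\circ}\chi$. Thus

$$J(A)-J(F^\circ)=\sum_{A\setminus F^\circ}\chi-\sum_{F^\circ\setminus A}\chi+2\mathcal I . \tag{14}$$

A point $x$ of the outer layer $i$ is *good* if $\Delta U_i(x)\ge a/2$, and *bad* otherwise.

**Lemma 4.3** *In the outer layers $\chi(x)\ge-Cb\,\mu(x)$, and at good points*

$$\chi(x)\ge c\,a\,\mu_n(x)-C\mu(x)/N .$$

*In the central layer $|\chi(x)|\le Ct_0R^{-2}\mu(x)$.*

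**Proof.** Let $x$ be in the outer layer $i$. Put $\xi=\nabla U_i(x)$ and $\sigma(v)=\frac12D^2U_i(x)(v,v)$. Observe that $y\prec x$ implies $U_i(y)\le U_i(x)$.

On a wire of level $j$ and step $v$, the two neighbours of $x$ are $y^\pm=x\pm\alpha^\pm v+O(K)$, with $\alpha^\pm=1+O(1/K)$. By Lemma 2.1,

$$U_i(y^\pm)-U_i(x)=\alpha^\pm\big(\pm\xi\cdot v+\sigma(v)+O(\theta)\big),\qquad\theta=K+b\ell_j^2/K .$$

So the wire contributes to $\chi(x)$ at least

$$2w_j\big(1_{\{|\xi\cdot v|\le\sigma(v)-C\theta\}}-1_{\{|\xi\cdot v|\le C\theta-\sigma(v)\}}\big). \tag{15}$$

After increasing $C$ we may round the coefficients, so Lemma 3.1(b) applies. For $j<n$, by (4), the total is at least $-C\mu_j(x)(b\ell_j^2+K)R^{-2}\ge-\mu_j(x)/N$.

For $j=n$, both sets in (15) lie within $O(K^3)$ of the hyperplane $\xi^\perp$. In that slab, replacing $v$ by its projection on $\xi^\perp$ changes $\sigma$ by $O(\theta)$. Integrating first in the direction of $\xi$, we find that the total is at least

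$$\mu_n(x)\Big[\frac4{|\xi|}\int_{\xi^\perp}\varphi_n\,\sigma-\frac CN\Big].$$

The integral is a positive factor, of order one, times the trace of $D^2U_i(x)$ on $\xi^\perp$. By Lemma 2.1 this trace is $\Delta U_i(x)+O(1/N)$. The first two claims follow.

If $x$ is central, let $\nu$ be the normal at a nearest point of $\partial F$. By (3), $\delta(y^\pm)=\pm\alpha^\pm\nu\cdot v+O(t_0)$. When $|\nu\cdot v|\ge Ct_0$, one neighbour comes before $x$ and the other after, so the wire contributes nothing. The remaining wires are bounded by (4) and Lemma 3.1(b). □

### 4.4 The lower bound

It remains to show that the inversions pay for the bad points of $A$.

Fix $i\le i_*-3$ and $p\in\partial F$, and write $t=t_i$, $\rho=\rho_i$. We use plates in the frame at $p$, of thickness

$$m=tR/(100\rho)\in[K^4,R].$$

Note that $m\le K^{-3}t$. Let $Z$ be the union of the plates which meet $\{|x'|_\infty\le2\rho,\ |x_d|\le3t\}$. Let $X$ be the set of points of $A$ in the outer layer $i$ within distance $\rho$ of $p$.

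In $Z$, the gradients of $\delta,U_0,\dots,U_{i+2}$ are within $O(b\rho)=O(m/(LR))$ of $e_d$. All these functions therefore decrease along a descending edge. So *every edge counted in $I(Z)$ is counted in $\mathcal I$.*

**Lemma 4.4** *We have*

$$\mu(X)\le C\mu_n\big((A\setminus F^\circ)\cap Z\big)+C(N/K)I(Z).$$

*If $X$ contains a bad point, then $\mu(X)\le CNL^{-3}I(Z)$.*

**Proof.** Points of $X$ satisfy $0.8t\le x_d\le2.3t$. If a plate $\Pi$ meets $X$, then $\Pi^\downarrow$ lies in $Z\cap\{x_d\ge0.7t\}$, which is outside $F$. Lemma 4.1(a) gives the first claim.

Suppose that $X$ contains a bad point, and let $k=\rho/R$. By Lemma 2.1, the complement of $A$ has volume at least $\tau\rho^{d-1}/5$ in a sheet of thickness $C\tau$ along $\partial F$, where $\tau=\rho^2/N$. A single column holds $O(\tau R^{d-1})$ of this volume, and a negligible part of it lies near the sides of the column. Hence at least $ck^{d-1}$ columns of $Z$ each contain $c\tau R^{d-1}$ lattice points outside $A$, at heights $|x_d|\le t/20$. We call them *pierced* columns.

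A column of $Z$ is *clean* if its value of $I$ is less than the bound $cm^2R^{d-3}$ of Lemma 4.1(c). If at least half of the pierced columns are not clean, then

$$I(Z)\ge ck^{d-1}m^2R^{d-3}\ge c(L^3/N)\,t\rho^{d-1}\ge c(L^3/N)\,\mu(Z),$$

and we are done.

Otherwise, consider a clean pierced column. Suppose that all its plates meeting $\{|x_d|\le t/10\}$ are full. Lemma 4.1(b) then bounds the number of its missing points at heights $|x_d|\le t/20$ by

$$C(N/K)m^2R^{d-3}\le C(L^6/K)\,\tau R^{d-1},$$

a contradiction. So one of these plates is not full. By Lemma 4.1(c) and cleanness, no plate of the column lying two or more rows higher is full. In this way we find $ck^d$ plates of $Z$ in $\{t/5\le x_d\le2t/5\}$ which are not full.

Let $\Phi$ be the number of full plates of $Z$ in $\{x_d\ge0.7t\}$. Join each of them to each of the $ck^d$ plates just found. We use a path of plates which follows the straight segment and goes down two or three rows at each step, to an equal or touching column. This is possible because the two ends are at least $29k$ rows and at most $5k$ columns apart.

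Each path has a step from a full plate to one which is not full. By Lemma 4.1(c), there are at most $CI(Z)/(m^2R^{d-3})$ such steps in $Z$. A given step belongs to $O(k^{d+1})$ paths: once the end farther from it is chosen, there are $O(k)$ choices for the other end. Therefore

$$\Phi\le\frac{Ck\,I(Z)}{m^2R^{d-3}} .$$

Finally, by both parts of Lemma 4.1(a),

$$\mu(X)\le C\Phi\,mR^{d-1}+C(N/K)I(Z)\le C\big(\rho^2/t+N/K\big)I(Z),$$

and $\rho^2/t=NL^{-3}$. □

**Proposition 4.5** *If $A$ satisfies (13), then*

$$J(A)\ge\operatorname{Per}(F)+\kappa|A\triangle F|-K^{16}N^{d-2}.$$

**Proof.** By Proposition 4.2 we may assume $F\ne\emptyset$. Let $m_0$ be the $\mu$-mass of the central layer. Covering this layer by boxes of side $R$ and thickness $Ct_0$ gives $m_0\le Ct_0LN^{d-1}$.

Let $O$ be the part of $A$ in the outer layers, and $O_{\rm bad}$ the set of its bad points. For each $i$, let $p$ run through a maximal $\rho_i/2$-separated subset of $\partial F$. The sets $X$ then cover $O$. The boxes $Z$ have bounded overlap for each $i$, and there are $O(\log N)$ values of $i$. Lemma 4.4 gives

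$$\mu(O)\le C\log N\,\big(\mu_n(O)+m_0+(N/K)\mathcal I\big),\qquad\mu(O_{\rm bad})\le CNL^{-3}\log N\;\mathcal I .$$

By Lemma 4.3,

$$\sum_O\chi\ge c\,a\,\mu_n(O)-\frac CN\mu(O)-Cb\,\mu(O_{\rm bad})\ge\kappa\,\mu(O)-Cam_0-\mathcal I .$$

In the last step we used that $a/\log N$ is much larger than $\kappa$, and that $bNL^{-3}\log N=o(1)$.

All the arguments of Lemmas 4.3 and 4.4 are local. They are unchanged if $A$ and $F$ are replaced by their complements and the order is reversed. So the same bound holds for the sum of $-\chi$ over the points of the inner layers which are not in $A$.

The central layer contributes at most $Ct_0R^{-2}m_0\le K^{15}N^{d-2}$ in absolute value. Inserting these three estimates in (14), we get

$$J(A)\ge J(F^\circ)+\kappa|A\triangle F^\circ|-CK^{15}N^{d-2}.$$

We conclude by Proposition 3.2 and $|F\triangle F^\circ|=O(LN^{d-1})$. □

## 5 TV minimization

**Proof of Theorem 1.1.** Choose $q\ge\max(20,9/\eta)$. Given the number $1/h$ of voxels per side, take the least $L$ such that $N=L^{200q}\ge1/h$. Then $N\le2/h$ for small $h$.

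We dilate the unit cube by $1/h$ and set $J_h=h^{d-1}J$. The volume term becomes $hf$, which is bounded by $\kappa$ as soon as $\sqrt L\ge2\Lambda$.

A solution $F$ of (2) is regular. By Proposition 3.2, the energy of $F^\circ$ in (1) exceeds the minimum of (2) by $O(K^5h)$. Conversely, a solution $A$ of (1) satisfies (13). Proposition 4.5 then provides a competitor in (2) whose energy exceeds the minimum of (1) by $O(K^{16}h)$.

There are $O(K^6h^{-d})$ edges, and $K^{16}=N^{8/q}$. The theorem follows. □

**Proof of Corollary 1.2.** Let $\varepsilon=h^{1-\eta}$. Theorem 1.1 with $f=\Lambda(1-2\cdot1_S)$ gives, for every measurable $S\subset Q$,

$$\Big|\min_A\big(J_h(1_A)+\Lambda|A\triangle S|\big)-\min_F\big(\operatorname{Per}(F)+\Lambda|F\triangle S|\big)\Big|\le\varepsilon .$$

We apply this to the superlevel sets of a function, and integrate the indicator functions of the resulting minimizers over the levels. There are finitely many voxel sets, so measurable choices exist. By the co-area formula and convexity, for functions with values in $[0,1]$:

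- (i) for every discrete $w$ there is $v$ with $|Dv|(\mathbb R^d)+\Lambda\|v-w\|_1\le J_h(w)+\varepsilon$;
- (ii) for every $v\in BV$ there is a discrete $w$ with $J_h(w)+\Lambda\|v-w\|_1\le|Dv|(\mathbb R^d)+\varepsilon$.

By truncation, $u$ and $u_h$ take values in $[0,1]$. On such functions the fidelity term is 1-Lipschitz in $L^1$. So (ii) gives $E_h(u_h)\le E(u)+\lambda\varepsilon$.

Since $\lambda\Lambda\ge2$, (i) gives $v$ with

$$E(v)+\|v-u_h\|_1\le E_h(u_h)+\lambda\varepsilon .$$

This proves the energy estimate. Moreover $E(v)\ge E(u)+\frac12\|v-u\|_2^2$, so

$$\tfrac12\|v-u\|_2^2+\|v-u_h\|_1\le2\lambda\varepsilon .$$

As $\|v-u_h\|_2^2\le\|v-u_h\|_1$, we get $\|u-u_h\|_2^2\le8\lambda\varepsilon$. □

**Remark 5.1** Let $g$ be the indicator of a ball of radius $1/4$ centred in $Q$, and let $\lambda<1/(4d)$. Then $u=(1-4d\lambda)g$, which is at $L^2$ distance at least $c\sqrt h$ from every function constant on voxels. The proof of the corollary applies to any graph, with $\varepsilon$ its worst error between (1) and (2). Hence, for $\Lambda>8d$, that error is at least $c(\Lambda)h$ for every graph on the voxels.

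**Remark 5.2** Statements (i) and (ii) also cover bounded measurable data terms $\int_Q H(x,v(x))\,dx$ with $H(x,\cdot)$ $\Lambda$-Lipschitz on $[0,1]$, convex or not. The discrete and continuous infima over functions with values in $[0,1]$ differ by at most $h^{1-\eta}$.

**Remark 5.3** Since $J_h$ satisfies the co-area formula, the dyadic algorithm of [8, 14] applies unchanged. It finds $u_h$ up to $h$ with $O(\log(1/h))$ minimal cuts. Once the graph is built and the data are rounded to $O(\log(1/h))$ bits, each cut takes time $h^{-d-\eta-o(1)}$ by [12].

## 6 Conclusion

In dimensions three to seven, and with zero boundary condition, a binary MRF with almost linearly many interactions approximates the Euclidean perimeter almost as well as the voxel size allows. The exact algorithms based on the co-area formula thus reach an almost optimal accuracy for the isotropic ROF problem.

The result is asymptotic. The threshold $N_0$ given by the proof is far beyond practical sizes, and the longest edges span about $h^{-1/2}$ voxels. The restriction $d\ge3$ comes from the fluctuations of Poisson lines in Proposition 3.2, and $d\le7$ from the regularity estimate (3). We do not know whether nearest-neighbour weights can reach the same accuracy when $d\ge3$, nor whether the factors $h^{-\eta}$ can be made logarithmic.

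## References

[1] S. Bartels and A. Kaltenbach. Error estimates for total-variation regularized minimization problems with singular dual solutions. arXiv:2201.04055.

[2] A. Benczúr and D. Karger. Approximating s-t minimum cuts in Õ(n²) time. *STOC*, 1996.

[3] J. Bourgain, J. Lindenstrauss and V. Milman. Approximation of zonoids by zonotopes. *Acta Math.* 162, 1989.

[4] Y. Boykov and V. Kolmogorov. Computing geodesics and minimal surfaces via graph cuts. *ICCV*, 2003.

[5] A. Braides and L. Kreutz. Design of lattice surface energies. *Calc. Var. Partial Differential Equations* 57, 2018.

[6] D. Burago and S. Ivanov. Uniform approximation of metrics by graphs. arXiv:1210.2435.

[7] Z. Cai, K. Chen, S. Du, A. Filtser, S. Pettie and D. Skora. The squishy grid problem. arXiv:2507.23105.

[8] A. Chambolle. Total variation minimization and a class of binary MRF models. R.I. 578, CMAP, Ecole Polytechnique, 2005.

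[9] A. Chambolle, A. Giacomini and L. Lussardi. Continuous limits of discrete perimeters. arXiv:0902.2313.

[10] A. Chambolle and L. Kreutz. Crystallinity of the homogenized energy density of periodic lattice systems. *Multiscale Model. Simul.* 21, 2023.

[11] A. Chambolle and T. Pock. Crouzeix–Raviart approximation of the total variation on simplicial meshes. *J. Math. Imaging Vision* 62, 2020.

[12] L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg and S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. *FOCS*, 2022.

[13] M. Cicalese and G. P. Leonardi. A selection principle for the sharp quantitative isoperimetric inequality. *Arch. Ration. Mech. Anal.* 206, 2012.

[14] J. Darbon and M. Sigelle. A fast and exact algorithm for total variation minimization. *LNCS* 3522, 2005.

[15] J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and their Applications*, 1970.

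[16] N. García Trillos, R. Murray and M. Thorpe. From graph cuts to isoperimetric inequalities: convergence rates of Cheeger cuts on data clouds. arXiv:2004.09304.

[17] N. García Trillos, D. Slepčev and J. von Brecht. Estimating perimeter using graph cuts. arXiv:1602.04102.

[18] D. M. Greig, B. T. Porteous and A. H. Seheult. Exact maximum a posteriori estimation for binary images. *J. R. Statist. Soc. B* 51, 1989.

[19] F. Maggi. *Sets of Finite Perimeter and Geometric Variational Problems.* Cambridge University Press, 2012.

[20] L. I. Rudin, S. Osher and E. Fatemi. Nonlinear total variation based noise removal algorithms. *Physica D* 60, 1992.

[21] J. M. Sullivan. *A Crystalline Approximation Theorem for Hypersurfaces.* PhD thesis, Princeton University, 1990.
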